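# Leaky Pay or Play: Coalition-Proofness in Normal Form Is Provably Intractable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study coalitional stability in pay or play games when the safe action is not perfectly safe. In the original model every Nash equilibrium is coalition-proof. We show that if paying may let through up to an $\epsilon$ fraction of each externality, for any fixed $\epsilon>0$, then deciding whether a coalition-proof Nash equilibrium exists is not in P, not in NP, and not in any level of the polynomial hierarchy. No complexity assumption is used, and the game is given by its full payoff table. The result concerns exact equilibria, mixed deviations, and a number of players that is part of the input. For tables of $N$ bits the problem requires nondeterministic time $N^{\Omega(\log\log N)}$, even for two-action games with a unique Nash equilibrium. Space $N^{O(\log\log N)}$ suffices whenever all players have the same number of actions. When costs are given succinctly as polynomials, the problem is polynomial-time equivalent to the first-order theory of the reals.

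## 1 Introduction

An agreement among self-interested players is threatened by any group that can profitably abandon it, provided that the group's own plan will hold together. The standard formalization of this idea is the *coalition-proof Nash equilibrium* of Bernheim, Peleg and Whinston [3]. Its definition is recursive: a deviation counts only if no subgroup of the deviators has a further deviation that counts. Such equilibria need not exist, and few classes of games are known to guarantee them.

Oren, Schapira and Tennenholtz [16] found one such class. In a *pay or play* game each player either pays a fixed cost, say for a vaccine, or plays and bears a cost that grows with the set of others who play. Their main theorem shows that the recursion stops at once: every profitable joint deviation from a Nash equilibrium is undone by a single deviator. They also observe that this can fail without the fixed cost. Since protection is rarely perfect, we ask how much of the recursion returns when the cost is only almost fixed, and how hard coalition-proofness is to decide in general.

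**A Game-Theoretic Formulation.** We let the cost of paying depend on the other players as well. A game is *$\epsilon$-leaky* if, whenever one more player plays, the cost of paying rises by at most $\epsilon$ times the rise in the cost of playing. The $0$-leaky games are exactly the pay or play games. Except in Section 6, a game is given in normal form, by a table that lists every player's cost at every pure strategy vector. We write $N$ for the length of this table in bits, so there are at most $\log N$ players.

**Our Contributions.** Our main result is an unconditional lower bound (Theorem 5.4). Fix any $\epsilon>0$. There is a constant $c>0$ such that no algorithm decides whether an $\epsilon$-leaky game has a coalition-proof equilibrium in time $O(N^{c\log\log N})$. This holds even if the algorithm is nondeterministic, or alternates between existential and universal choices up to $c\log N$ times. In particular, the problem lies outside the polynomial hierarchy. The hard games have a single Nash equilibrium, which is pure and strict, so verifying a given equilibrium is just as hard. Coalition-proofness therefore has no polynomial-time checkable certificates.

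The exponent $\log\log N$ also appears in an upper bound. For all games in which the players have equally many actions, the problem can be solved in space $N^{O(\log\log N)}$, and hence in alternating time $N^{O(\log\log N)}$ (Theorem 3.2). For succinctly given leaky games we obtain an exact classification: the problem is equivalent to the full first-order theory of the reals (Theorem 6.1).

The main difficulty is that the table of an $n$-player game already has size $2^n$, so a lower bound exponential in $n$ says nothing. We must make $n$ players simulate $n^{\Omega(n)}$ steps of computation. A chain of deviations has length at most $n$, and each deviation overwrites the strategies of all who take part. What survives is the *cost* of each deviator, which the next deviation must beat. We use these costs as a rewritable memory of $\Theta(n)$ real numbers. Although this memory can only be read through strict inequalities, it evaluates Lipschitz min-max recursions exactly. That lets a bounded number of deviations cut a computation into $\Theta(n)$ pieces and descend into one of them.

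The construction needs exact comparisons, mixed deviations, and a growing number of players. Its subgames have continua of equilibria. We make no claim about approximate equilibria or generic payoffs.

**Related Work.** Known hardness results for coalitional equilibria mostly concern *strong* equilibria, whose definition is not recursive. Deciding their existence is NP-complete for two players [7] and $\exists\mathbb R$-complete for any fixed number of players from three on [4]. With a fixed number of players they can be verified in polynomial time [9]. For pure strategies in graphical games, existence is $\Sigma_2^p$-complete [10]. Liu, Farina and Ozdaglar [13] recently proved NP-hardness for correlated variants, and [16] proves NP-hardness and a communication lower bound for pure Nash equilibria in succinct or distributed pay or play games. None of these results gives an unconditional superpolynomial bound in the size of the table, and we know of no such bound for any classical equilibrium notion.

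Sufficient conditions for the existence of coalition-proof equilibria appear in [14, 15]. Leaky games are motivated by vaccination games [1] and by interdependent security [12], where a protected player remains exposed to others.

Unconditional lower bounds are classical for logical theories [8, 2] and for succinctly described combinatorial games [20]. We borrow recursive subdivision of computations from Savitch [18] and Fischer and Rabin [8], and the base-4 encoding of stacks from Siegelmann and Sontag [19]. Enforcing a polynomial equation through players who can bet on either sign is a standard device; see [4].

## 2 Model and Preliminaries

There are $n$ players, each of whom chooses *pay* or *play*. We write $x_i\in[0,1]$ for the probability that player $i$ **plays**, which reverses the convention of [16]. A *profile* is a vector $x\in[0,1]^n$. The expected costs of paying and of playing are multilinear polynomials $h_i$ and $g_i$ that do not involve $x_i$, and
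$$c_i(x)=(1-x_i)h_i(x)+x_ig_i(x).$$
All data are rational, and logarithms are to base 2. A polynomial is *monotone* if it is nondecreasing in each variable on the unit cube.

**Definition 2.1** *A game is* $\epsilon$-leaky *if $g_i$, $h_i$ and $\epsilon g_i-h_i$ are monotone for every $i$.*

The rest of this section applies to all finite games.

**Definition 2.2** ([3]) *Let $S$ be a nonempty set of players. A profile is* $S$-self-enforcing *if it is $T$-proof for every nonempty $T\subsetneq S$. A profile $x$ is* $S$-proof *if it is $S$-self-enforcing and there is no $S$-self-enforcing $y$ that agrees with $x$ outside $S$ and has $c_i(y)<c_i(x)$ for all $i\in S$. A* coalition-proof equilibrium *is a profile that is $S$-proof for the set $S$ of all players.*

We use an equivalent description, in the spirit of [11]. The *movers* from $x$ to $y$ are the players in $M(x,y)=\{i: x_i\ne y_i\}$.

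- A profile $y\neq x$ is an *objection* to $x$ if $c_i(y)<c_i(x)$ for every mover $i$.
- The objection is *stable* if every mover is best responding at $y$.
- It is *credible* if there is no credible objection $z$ to $y$ with $M(y,z)\subsetneq M(x,y)$.

In the *objection game* at $x$, two sides take turns. The first makes a stable objection to $x$. Each later move is a stable objection to the current profile whose movers form a proper subset of the previous movers. A side that cannot move loses.

**Claim 2.3** *A profile $x$ is a coalition-proof equilibrium if and only if it has no credible objection, if and only if the first side loses the objection game at $x$.*

**Proof:** We show by induction on $|S|$ that $x$ is $S$-proof exactly when no credible objection to $x$ has all its movers in $S$. By induction, a profile is $S$-self-enforcing exactly when it has no credible objection whose movers form a proper subset of $S$. So we may assume that $x$ is $S$-self-enforcing. A credible objection with movers $S$ is then $S$-self-enforcing, and shows that $x$ is not $S$-proof. Conversely, an $S$-self-enforcing $y$ as in Definition 2.2 is a credible objection with movers in $S$.

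For the second equivalence, note that an objection with one mover is always credible. Hence a credible objection with several movers is stable. Also, a single player who has an objection has a stable one. So whenever there is a credible objection, there is a stable credible objection with the same movers. By induction on the number of movers, a stable objection is credible exactly when it is a winning move. □

## 3 Coalition-Proof Equilibria

### 3.1 A Sufficient Condition for Existence

Leaks are harmless when each player lets through the same fraction of every externality. The case $\gamma_i=0$ below is Theorem 4.5 of [16], read with strict improvements, and the argument is theirs.

**Claim 3.1** *Suppose that $g_i$ is monotone and $h_i=\alpha_i+\gamma_ig_i$ for all $i$, with constants $\alpha_i$ and $0\le \gamma_i<1$. Then every Nash equilibrium is coalition-proof.*

**Proof:** Let $y$ be a stable objection to a Nash equilibrium $x$. The cost of a best response is a nondecreasing function of $g_i$, so every mover has $g_i(y)<g_i(x)$. Thus $g_i-h_i$ is strictly smaller at $y$ than at $x$. If $x_i>0$, then $g_i-h_i\le0$ at $x$, and so $y_i=1$. It follows that $y\ge x$ coordinatewise, which contradicts $g_i(y)<g_i(x)$. □

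### 3.2 Upper Bounds

If only pure strategies and pure deviations are allowed, then Definition 2.2 can be evaluated in polynomial time, by dynamic programming over the at most $N^2$ pairs $(x,S)$. For mixed strategies we use a theorem of Renegar [17, Theorem 1.1]. It states that a prenex sentence over the reals, with $J$ quantifier blocks of sizes $n_1,\dots,n_J$, can be decided in parallel time polynomial in $2^Jn_1\cdots n_J$ and in the length of the sentence. The same bound then holds for space [5].

**Theorem 3.2** *For normal-form games in which all players have the same number $d\ge 2$ of actions, the existence of a coalition-proof equilibrium can be decided in space $N^{O(\log\log N)}$.*

**Proof:** Let variables range over mixed profiles. Let $K_0$ be false, and let $K_{i+1}(x,y)$ be the formula
$$(y\text{ is an objection to }x)\ \wedge\ \forall z\,\big(M(y,z)\subsetneq M(x,y)\rightarrow\neg K_i(y,z)\big).$$
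When there are at most $i$ movers, $K_i(x,y)$ says that $y$ is a credible objection to $x$. So we must decide $\exists x\,\forall y\,\neg K_n(x,y)$. This sentence has polynomial length, and its prenex form has $n+2$ blocks of $nd$ variables. Since $d^n\le N$, we have $(2nd)^{n+2}=N^{O(\log\log N)}$. □

Space $s$ can be simulated in alternating time $O(s^2)$ [6], so the bound also holds for alternating time.

## 4 Simulating Debates

We next show that the objection game of a leaky game can simulate a general kind of contest over real variables, using few players.

**Definition 4.1** *A* debate *has $m$ rounds and a nonempty finite set $V$ of variables, each with a* deadline *$\ell(v)\in\{1,\dots,m\}$. Round $t$ has multilinear polynomials $p_{t,1},\dots,p_{t,q}$ of degree at most 2, and a set $R_t\subseteq\{v:\ell(v)\ge t\}$, with $R_1=\emptyset$. Two sides take turns. In round $t$ the side to move chooses an assignment $z^t\in[0,1]^V$ such that:*

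1. *$z^t_v=z^{t-1}_v$ whenever $\ell(v)<t$;*
2. *$z^t_v<z^{t-1}_v$ for every $v\in R_t$;*
3. *$p_{t,j}(z^t)=0$ for every $j$.*

*There are no moves after round $m$, and a side that cannot move loses.*

**Theorem 4.2** *Fix a rational $\epsilon\in(0,1)$. Given a debate, one can construct in polynomial time the cost polynomials of an $\epsilon$-leaky game with $2m+4|V|+2q+1$ players. The game has a unique Nash equilibrium, which is pure and strict. This equilibrium is coalition-proof if and only if the first side loses the debate.*

**Proof:** There are four kinds of players:

- two *clock players* $P_s,Q_s$ for each *index* $s=1,\dots,m$;
- two *workers* $v,\bar v$ for each variable $v$;
- a pair of *checkers*, one odd and one even, for each variable $v$ and for each $j\le q$;
- one *spoiler*.

The clock records the round, the workers hold the assignment, and the checkers enforce the rules. The spoiler makes the Nash equilibrium unique.

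**Stages.** Let $\pi(t)=t\bmod 2$. For a worker $u\in\{v,\bar v\}$ put
$$\zeta_{t,u}=3x_u-2\pi(\min\{t,\ell(v)\}).$$
For $0\le t\le m$, a profile is *at stage $t$* if the following hold.

- The pair $(x_{P_s},x_{Q_s})$ is $(1,0)$ if $s\le t$ or $s-t$ is even, and is $(0,1)$ otherwise.
- Odd checkers are at $\pi(t)$, even checkers are at $1-\pi(t)$, and the spoiler is at $0$.
- If $t=0$, all workers are at $0$. If $t\ge1$, then $\zeta_{t,v}+\zeta_{t,\bar v}=1$ for every $v$.

For $t\geq1$, the last equation puts both workers in $[0,\frac13]$ or both in $[\frac23,1]$, according to the parity of $\min\{t,\ell(v)\}$. Setting $z_v=\zeta_{t,v}$ gives a bijection between stage-$t$ profiles and assignments in $[0,1]^V$. A stage-$t$ profile is *legal* if $t=0$ or its assignment satisfies rule 3 of round $t$. Let $x^0$ be the stage-$0$ profile.

From stage $t-1$ to stage $t$, all checkers and all clock players of index at least $t$ switch actions. Let $U_t$ consist of those who go up from 0 to 1, and $W_t$ of those who go down. Thus $P_t\in U_t$ and $Q_t\in W_t$. Fix a checker $r_t\in W_t$. Let $M_t$ consist of $U_t\cup W_t$ and the workers whose variable has deadline at least $t$.

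Define
$$F_t=\prod_{s\le t}x_{P_s},\qquad I_t=F_t\,x_{Q_{t+1}}\ \ (t<m),\qquad I_m=F_m,$$
with $F_0=1$. At stage $t$ we have $I_t=1$ and $I_s=0$ for $s\ne t$.

**Costs.** We specify $h_i$ and a polynomial $\Delta_i$, and set $g_i=h_i+\Delta_i/\epsilon$. The game is $\epsilon$-leaky provided that $h_i$ and $\Delta_i-h_i$ are monotone. A best response is to pay if $\Delta_i>0$ and to play if $\Delta_i<0$. Its cost is
$$b_i=h_i+\min\{0,\Delta_i\}/\epsilon,$$
which is then monotone as well.

Let $\beta=1-\epsilon/2$. Let $\eta_i=0$ for $i\in\{P_1,Q_1\}$. For the other players let $\eta_i=\epsilon/2$ if $x^0_i=0$, and $\eta_i=-\epsilon/2$ if $x^0_i=1$. The constant $C\ge m+1$ is chosen below.

The spoiler has $h=0$ and $\Delta=x_{Q_1}-\frac12$. For the clock, put
$$A_s=C\Big(\sum_{t=0}^{s-2}I_t+F_{s-1}-1\Big),\qquad B_s=\sum_{t=0}^{s-2}(s-t)I_t,$$
and define
$$h_{P_s}=B_s+F_{s-1}x_{Q_s},\qquad \Delta_{P_s}=A_s+\eta_{P_s}I_0+F_{s-1}\sum_{i\in W_s}x_i,$$
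$$h_{Q_s}=B_s+\beta F_{s-1}x_{r_s},\qquad \Delta_{Q_s}=A_s+\eta_{Q_s}I_0+F_{s-1}\Big(\beta x_{r_s}+\prod_{i\in U_s}x_i-1\Big).$$
We also add the spoiler's probability of playing to $\Delta_{P_1}$. For these players, all nonconstant monomials of $h_i$ and of $\Delta_i-h_i$ have nonnegative coefficients.

A worker or checker $i$ has
$$h_i=\sum_{t=0}^m I_tH_{i,t},\qquad \Delta_i=\sum_{t=0}^mI_t(D_{i,t}+C)-C,$$
where $D_{i,0}=\eta_i$ and the remaining terms are as follows.

- A worker of $v$ has $H_{i,t}=\max\{\ell(v)-t,0\}$, and $D_{i,t}=0$ for $t\ge1$.
- For a checker of $v$, let $\kappa_t=2+2\,|\{s: t<s\le m,\ v\notin R_s\}|$. She has $H_{i,0}=\kappa_0$, and for $t\ge1$,
$$H_{i,t}=\kappa_t+\zeta_{t,v},\qquad D_{i,t}=\zeta_{t,v}+\zeta_{t,\bar v}-1.$$
- A checker of $j$ has $H_{i,t}=m-t$, and for $t\ge1$,
$$D_{i,t}=p_{t,j}\big((\zeta_{t,v})_{v\in V}\big)+L\sum_{v\in V}(\zeta_{t,v}+\zeta_{t,\bar v}-1).$$

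Choose $L$ large enough to make the last polynomial monotone. Then choose $C$ so that $D_{i,t}+C-H_{i,t}\ge0$ on the cube for all $i,t$. Both constants need only polynomially many bits. Each $H_{i,t}$ and each $D_{i,t}+C-H_{i,t}$ is now nonnegative and monotone, so $h_i$ and $\Delta_i-h_i$ are monotone. All the polynomials are multilinear, and none involves its owner's strategy. So we have defined an $\epsilon$-leaky game.

**Claim 4.3** *The profile $x^0$ is a strict Nash equilibrium. At a legal stage-$t$ profile with $t\ge1$, every player in $M_t$ is best responding. From a legal stage-$(t-1)$ profile to a legal stage-$t$ profile, $b_i$ strictly decreases for every $i\in M_t$, except that for the checkers of a variable $v\in R_t$ it decreases if and only if $z_v$ does.*

**Proof:** Substituting a legal stage-$t$ profile gives the following values.

| Player | Stage | $\Delta_i$ | $b_i$ |
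|---|---|---|---|
| $P_s,Q_s$ with $s\ge2$ | $t=0$ | $\eta_i$ | at least $s-\frac12$ |
| $P_s,Q_s$ | $1\le t\le s-2$ | $0$ | $s-t$ |
| $P_s$ (pays) | $t=s-1$ | positive | $1$ |
| $Q_s$ (plays) | $t=s-1$ | $-\epsilon/2$ | $(1-\epsilon)/2$ |
| $P_s,Q_s$ | $t=s$ | $0$ | $0$ |
| worker, checker | $t=0$ | $\eta_i$ | at least $H_{i,0}-\frac12$ |
| worker, checker | $t\ge1$ | $0$ | $H_{i,t}$ |

The spoiler has $\Delta=\frac12$ at $x^0$. The claim follows from the table, because $z_v\in[0,1]$ and $\kappa_{t-1}-\kappa_t$ is $0$ if $v\in R_t$ and $2$ otherwise. □

**Claim 4.4** *The profile $x^0$ is the only Nash equilibrium.*

**Proof:** Let $x$ be a Nash equilibrium. If $x_{P_1}>0$, then $\Delta_{P_1}\le0$, so $Q_1$ and the spoiler both pay. But the spoiler strictly prefers to play when $Q_1$ pays. Hence $x_{P_1}=0$. Now $\Delta_{Q_1}\le\beta-1<0$, so $x_{Q_1}=1$ and the spoiler pays. Every remaining player has $\Delta_i=\eta_i$, so $x=x^0$. □

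**Claim 4.5** *Let $1\le t\le m+1$, and let $x$ be a legal stage-$(t-1)$ profile. Consider the stable objections to $x$, restricted for $t\ge2$ to those whose movers form a proper subset of $M_{t-1}$. If $t=m+1$ there are none. Otherwise they are exactly the legal stage-$t$ profiles that obey rules 1 and 2, and their set of movers is $M_t$.*

**Proof:** Let $y$ be such an objection. Every mover is best responding at both $x$ and $y$, so she has $b_i(y)<b_i(x)$.

*Step 1: for $t\ge2$, the players $P_{t-1}$ and $Q_{t-1}$ do not move.* Clock players of smaller index are outside $M_{t-1}$. So at $y$ we have $F_{t-2}=1$ and $I_s=0$ for $s\le t-3$. This gives $\Delta_{P_{t-1}}(y)\ge0$, and so $b_{P_{t-1}}(y)\ge 0=b_{P_{t-1}}(x)$. Hence $P_{t-1}$ does not move.

Suppose that $Q_{t-1}$ moves. Her cost becomes negative, so $\Delta_{Q_{t-1}}(y)<0$. She therefore plays, and $I_{t-2}(y)=1$. We check that nobody else can gain.

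- A worker has $\Delta_i(y)\ge0$, and $b_i(y)\ge H_{i,t-2}\ge H_{i,t-1}=b_i(x)$.
- A clock player of index $s\ge t$ has $h_i(y)\ge s-t+2$ and $\Delta_i(y)\ge-\epsilon/2$. So $b_i(y)\ge s-t+\frac32>b_i(x)$.
- A checker's $b_i$ is monotone and depends only on clock players and workers. By the previous two items, none of their probabilities has decreased.

So $Q_{t-1}$ is the only mover. This is impossible, since she was best responding at $x$.

Thus at $y$ we have $F_{t-1}=1$ and $I_s=0$ for $s\le t-2$. This holds trivially for $t=1$. If $t=m+1$, no clock player moves. Then no worker gains, and hence no checker gains, so there is no objection. From now on let $t\le m$.

*Step 2: $P_t$ moves.* Otherwise $y_{P_t}=0$, and $\Delta_{Q_t}(y)\le\beta-1<0$. So $Q_t$, who plays at $x$, does not move. All the $I_s$ and $F_s$ then keep their values, with $F_s=0$ for $s\ge t$. The workers, the spoiler and the clock players of index above $t$ have unchanged $b_i$, so they do not move. Then neither do the checkers, and $y=x$, a contradiction.

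*Step 3: $y$ is a move of the debate.* Since $P_t$ is best responding and $y_{P_t}>0$, we have $\Delta_{P_t}(y)\le0$. So every member of $W_t$ is at 0, and so is the spoiler. In particular $Q_t$ has moved to pay, which requires $\Delta_{Q_t}(y)\ge0$. As $y_{r_t}=0$, every member of $U_t$ is at 1.

The clock and the checkers are therefore in their stage-$t$ positions. Both checkers of each pair are movers, they have the same $\Delta_i=D_{i,t}$, and one pays while the other plays. Hence $D_{i,t}=0$ for all checkers, which says that $y$ is a legal stage-$t$ profile.

Workers with deadline below $t$ have $b_i=0$ at both profiles and so do not move. This is rule 1. The checkers gain, which by Claim 4.3 gives rule 2. The remaining workers have moved between $[0,\frac13]$ and $[\frac23,1]$, so the set of movers is $M_t$.

Conversely, a legal stage-$t$ profile that obeys rules 1 and 2 has movers $M_t$, and $M_t\subsetneq M_{t-1}$ when $t\ge2$. It is a stable objection by Claim 4.3. □

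By Claim 4.5, the objection game at $x^0$ is isomorphic to the debate. The theorem follows from Claims 2.3 and 4.4. □

## 5 Computational Hardness

We now design a debate with $O(k)$ rounds, variables and equations per round that checks a computation of $k^k$ steps. Throughout, $\|\cdot\|$ is the maximum norm. A variable $e$ is forced to be a bit by a second variable $e'$ and the equations $e+e'=1$ and $ee'=0$.

### 5.1 Costs as Memory

A *message* is a pair $(w,\sigma)$, where $w$ is a vector with entries in $[0,1]$ and $\sigma\in[-1,1]$. We store it in a *bank* of variables that holds the two numbers $(2+\sigma\pm w_i)/4$ for each coordinate $i$. Replacing $(w,\sigma)$ by $(w',\sigma')$ strictly decreases all these variables if and only if
$$\sigma'+\|w-w'\|<\sigma. \tag{1}$$
Thus a side may misread $w$, but must pay for the error out of the budget $\sigma$.

A *relay round* is specified by a set-valued map $\Gamma$. The side to move receives $(w,\sigma)$ in one bank and replaces it by some $(w',\sigma')$ satisfying (1), which is enforced by rule 2. It then chooses $w''\in\Gamma(w')$ and writes $(w'',-\sigma')$ to a second bank. The two banks exchange roles in the next round.

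We say that a round has *threshold* $f$ if the side that receives $(w,\sigma)$ there wins exactly when $\sigma>f(w)$.

**Claim 5.1** *Suppose that a relay round is followed by a round with threshold $f$, which takes values in $[-1,1]$. Suppose that*
$$\hat f(w)=\min_{w''\in\Gamma(w)}\big(-f(w'')\big)$$
*is attained for every $w$ and is 1-Lipschitz. Then the relay round has threshold $\hat f$.*

**Proof:** The opponent loses exactly when $-\sigma'\le f(w'')$. So the side to move wins exactly when some $(w',\sigma')$ satisfies $\hat f(w')\le\sigma'<\sigma-\|w-w'\|$. In that case $\sigma>\hat f(w')+\|w-w'\|\ge\hat f(w)$. Conversely, if $\sigma>\hat f(w)$, take $w'=w$ and $\sigma'=\hat f(w)$. □

Let $X=[0,1]^4$, let $E\subseteq X\times X$ be closed and nonempty, and let $k\ge2$. Define $f_0(a,b)$ to be the distance from $(a,b)$ to $E$, and
$$f_{i+1}(a,b)=\min_{a=a_0,a_1,\dots,a_k=b}\ \max_{1\le r\le k}f_i(a_{r-1},a_r),$$
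where the $a_r$ range over $X$. By induction, each $f_i$ is 1-Lipschitz with values in $[0,1]$, and the minima are attained. Moreover $f_i(a,b)=0$ if and only if there is an $E$-path of exactly $k^i$ steps from $a$ to $b$.

We use four kinds of rounds.

- **Open.** Write $((a_0,\dots,a_k),0)$, for any sequence in $X$ with prescribed endpoints $a_0=a^*$ and $a_k=b^*$.
- **Select.** This is a relay round in which $\Gamma(a_0,\dots,a_k)$ is the set of consecutive pairs $(a_{r-1},a_r)$.
- **Split.** This is a relay round in which $\Gamma(a,b)$ is the set of sequences $(a_0,\dots,a_k)$ from $a$ to $b$.
- **Test.** Replace the incoming message by some $(w',0)$ that satisfies (1) and has $w'\in E$. This is the last round.

The *path debate* consists of Open, then $k$ Select rounds separated by $k-1$ Split rounds, and then Test.

**Claim 5.2** *The side that opens the path debate wins if and only if there is an $E$-path of $k^k$ steps from $a^*$ to $b^*$.*

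**Proof:** Test has threshold $f_0$. By Claim 5.1, a Select round that precedes a round with threshold $f_i$ has threshold $-\max_r f_i(a_{r-1},a_r)$, and a Split round before that has threshold $f_{i+1}$. The first Select round receives the budget 0. So the opener wins exactly when some sequence from $a^*$ to $b^*$ has $\max_r f_{k-1}(a_{r-1},a_r)=0$, that is, when $f_k(a^*,b^*)=0$. □

Apart from the condition $w'\in E$, these rounds fit Definition 4.1 with $O(k)$ variables in total and $O(k)$ equations per round. We use the two banks, variables for $w'$, $w''$ and $(\sigma'+1)/2$, and $k$ selector bits. All of them have the last round as their deadline and are reused in every round. The set $R_t$ is the part of the incoming bank that holds the message. Select is expressed by $\sum_re_r=1$ and $w''=\sum_re_r\,(a'_{r-1},a'_r)$, where $w'=(a'_0,\dots,a'_k)$. The other conditions are linear.

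### 5.2 The Reduction

Let $\mathcal A$ be the class of languages decided by alternating Turing machines that, on inputs of length $\lambda$, run in time $\lambda^{O(\log\log\lambda)}$ with $O(\log\lambda)$ alternations. This class is closed under complement.

**Theorem 5.3** *Fix a rational $\epsilon\in(0,1)$. Every language in $\mathcal A$ reduces in polynomial time to deciding whether an $\epsilon$-leaky game in normal form has a coalition-proof equilibrium. The games produced have a unique Nash equilibrium, which is pure and strict.*

**Proof:** Let $\mathcal L\in\mathcal A$. By closure under complement, it suffices to map members of $\mathcal L$ to games with no coalition-proof equilibrium, and non-members to games with one.

Encode each block of choices of the alternating machine as a string. This gives an integer constant $c_0$ and a deterministic polynomial-time machine $\mathcal M$ with the following property. For an input $\omega$ of length $\lambda\ge4$, let $j=2c_0\lceil\log\lambda\rceil$ and $T=j^j$. Then
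$$\omega\in\mathcal L\iff\exists y_1\forall y_2\cdots\forall y_j\in\{0,1\}^T:\ \mathcal M\text{ accepts }(\omega,y_1,\dots,y_j).\tag{2}$$

The first $j$ rounds of our debate have no constraints. They fix variables $u_1,\dots,u_j$, where $u_i$ has deadline $i$. Since $j$ is even, the first side moves next, and it opens a path debate. The relation $E$ depends on $u_1,\dots,u_j$ and describes one step of a stack machine, as follows.

**Configurations and instructions.** A point of $X$ consists of a state, two work stacks and a guess stack. States are coded by distinct rationals, and the accepting state has code 0. A word $\delta_1\cdots\delta_l$ over $\{1,3\}$ is coded by $\sum_i\delta_i4^{-i}$.

An instruction specifies the old state and the new state. It changes at most one stack, from $u$ to $u'$, by one of these operations:

- *push $\delta$*, for $\delta\in\{1,3\}$: $u'=(\delta+u)/4$;
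- *pop $\delta$*, for $\delta\in\{0,1,2,3\}$: $u=(\delta+u')/4$;
- *test for emptiness*: $u=u'=0$;
- *load $i$*, on the guess stack: $u'=u_i$.

One more instruction leads from every configuration with state 0 to the origin $b^*=(0,0,0,0)$, which therefore loops. Each instruction is a system of $O(1)$ linear equations. Let $E$ be the union of their solution sets in $X\times X$. It is closed and nonempty.

Pop $\delta$ applies exactly when $u\in[\delta/4,(\delta+1)/4]$. So on codes of words, pop 1, pop 3, the pushes and the emptiness test behave as ordinary stack operations. The work stacks use only these operations, and they simulate a Turing machine tape.

**The program.** The initial configuration $a^*$ has $\omega$ on a work stack. The machine computes $T$. For $i=1,\dots,j$ it loads $u_i$, pops $T$ digits from the guess stack, and records them as a string $y_i$, reading the digit 1 as the bit 0 and the digit 3 as the bit 1. When $i$ is even, each of these pops has the alternatives pop 0 and pop 2, which lead directly to the accepting state. When $i$ is odd there are no such alternatives. Finally the machine runs $\mathcal M$ and enters the accepting state if $\mathcal M$ accepts.

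Keeping $i$ in the state, this program has $O(j)$ instructions. It accepts, if at all, within $T^{O(1)}$ steps. Take $k$ to be a constant multiple of $j$, large enough that $k^k$ exceeds this bound. By Claim 5.2, the first side wins the path debate exactly when the machine has an accepting run.

**Correctness.** At most one of pop 1 and pop 3 applies to any number in $[0,1]$. If neither does, then pop 0 or pop 2 does. Thus each $u\in[0,1]$ determines a finite or infinite sequence of bits. Call $u$ *short* if this sequence has fewer than $T$ bits.

For $y\in\{0,1\}^T$, let $u(y)$ be the code of the digits of $y$ followed by one extra digit 1. Its first $T$ bits are $y$. Before each of the first $T$ pops its value lies in $(\frac14,\frac12)\cup(\frac34,1)$, so pop 0 and pop 2 do not apply.

The side that wins the quantifier game in (2) follows its winning strategy, playing $u(y_i)$ in place of $y_i$. It interprets each opposing number by its first $T$ bits, or arbitrarily if that number is short.

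- If this is the first side, the machine has an accepting run. It either exits at the first short $u_i$, whose index is even, or reads strings that $\mathcal M$ accepts.
- If this is the second side, the exits are never available. The machine either gets stuck at a short $u_i$ of odd index, or reads strings that $\mathcal M$ rejects.

So the first side wins the debate exactly when $\omega\in\mathcal L$.

**Size.** To express $w'\in E$, take one selector bit for each instruction, require the bits to sum to 1, and multiply each equation of an instruction by its bit. This gives $O(j)$ multilinear equations of degree at most 2. The debate thus has $O(\log\lambda)$ rounds, variables and equations per round, and its coefficients have $O(\lambda)$ bits. Theorem 4.2 turns it into a game with $O(\log\lambda)$ players, whose full table can be written in time $\lambda^{O(1)}$. □

### 5.3 Unconditional Lower Bounds

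**Theorem 5.4** *For every $\epsilon>0$ there is $c>0$ such that no alternating Turing machine with running time $O(N^{c\log\log N})$ and at most $c\log N+O(1)$ alternations decides whether an $\epsilon$-leaky normal-form game has a coalition-proof equilibrium. In particular, the problem is not in the polynomial hierarchy. The same holds for verifying a given pure profile, and under the promise that the game has a unique Nash equilibrium, which is pure and strict.*

**Proof:** Decreasing $\epsilon$ shrinks the class of games, so we may assume that $\epsilon$ is rational and less than 1.

We diagonalize. Read an input of length $\lambda$ as a padded description of an alternating machine, and let $l=\lceil\log\lambda\rceil$. Put the input in $\mathcal L$ if that machine does not accept it when cut off after $l^l$ steps or $l$ alternations. Simulating the machine with its quantifiers exchanged shows that $\mathcal L\in\mathcal A$. No machine that obeys both limits on all long inputs decides $\mathcal L$, since it errs on its own padded description.

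By Theorem 5.3, $\mathcal L$ reduces in polynomial time to games of size $N\le\lambda^{c_1}$, for some constant $c_1$. Let $c=1/(2c_1)$. A machine as in the statement would decide $\mathcal L$ in time $\lambda^{(1/2+o(1))\log\log\lambda}$ with $\frac12\log\lambda+O(1)$ alternations. This is within both limits for large $\lambda$, a contradiction. The reduction can also output the unique Nash equilibrium, which gives the statement about verification. □

The construction also shows that a credible deviation can be much longer to write down than the game itself.

**Corollary 5.5** *For every $\epsilon>0$ there are $c>0$ and arbitrarily large $\epsilon$-leaky games with the following property. The unique Nash equilibrium has a credible objection, and in every credible objection some player's probability lies in*
$$\Big(\tfrac79,\ \tfrac79+2^{-N^{c\log\log N}}\Big].$$
*Writing this probability as a fraction, if it is rational, takes $N^{\Omega(\log\log N)}$ bits.*

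**Proof:** In the proof of Theorem 5.3, let $\mathcal M$ accept exactly when $y_1=0^{T-1}1$. A first move wins exactly when the digits of $u_1$ begin with $T-1$ ones and a three. In that case $u_1-\frac13\in[\frac53 4^{-T},\frac83 4^{-T}]$. The corresponding worker plays with probability $(u_1+2)/3$, and $T=N^{\Omega(\log\log N)}$. □

## 6 Succinct Games

Finally, suppose that $h_i$ and $g_i$ are given as lists of monomials. Here the complexity can be identified exactly.

**Theorem 6.1** *Fix $\epsilon>0$. In this representation, deciding whether an $\epsilon$-leaky game has a coalition-proof equilibrium is equivalent, under polynomial-time many-one reductions, to deciding the first-order theory of the real field.*

**Proof:** The sentence in the proof of Theorem 3.2 has polynomial length in this representation too, which gives one direction.

For the other, we may again assume that $\epsilon<1$ is rational. Take a sentence $\exists a_1\forall a_2\cdots\forall a_j\,\varphi$, where $\varphi$ is a Boolean combination of atoms $\tau>0$, and each $\tau$ is a term built from the variables with $0,1,+,-,\times$. Substitute
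$$a_i=\frac{2u_i-1}{u_i(1-u_i)},$$
which maps $(0,1)$ onto $\mathbb R$. The usual rules for fractions give division-free circuits of polynomial size for the numerator and the positive denominator of each term. Replace each atom by the positivity of its numerator. Now let the $u_i$ range over $[0,1]$, and modify the formula so that the first side to choose an endpoint loses. This uses only the additional atoms $u_i>0$ and $1-u_i>0$. By induction on terms, all gate values lie in $[-B,B]$ for some $B\geq 1$ with polynomially many bits.

Rounds $1,\dots,j$ of a debate fix $u_1,\dots,u_j$. In round $j+1$ the first side supplies the values of all gates, affinely rescaled to $[0,1]$, and a number $\delta\in[0,1]$. Equations enforce the gates, with a copy of the input used for any squaring gate. For each atom $\tau>0$, the first side also supplies a bit $e$ and a slack $\xi\in[0,1]$ such that
$$e(\tau-\delta-B\xi)=0,\qquad (1-e)(\tau+B\xi)=0.$$
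Further bits and equations evaluate the Boolean formula on these bits and require the value 1. All these variables have deadline $j+1$. Round $j+2$ has the single equation $\delta=0$.

The first side wins exactly when it can complete round $j+1$ with $\delta>0$. For $\delta>0$ each bit $e$ must be the truth value of its atom, and the true values are feasible for all small $\delta>0$. So the first side wins exactly when the sentence is true. Applying Theorem 4.2 to the debate for the negated sentence completes the reduction. □

## 7 Conclusions

In pay or play games, coalition-proofness asks nothing beyond Nash equilibrium. With an arbitrarily small, uneven leak in the safe action, it becomes provably intractable, even when the entire game is written out and its only Nash equilibrium is given. The cause is the combination of recursion with mixed deviations, which lets deviators pass real numbers to one another through their costs.

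Our upper and lower bounds for two-action games are both of the form $N^{\Theta(\log\log N)}$ in alternating time. They differ in the number of alternations allowed, and we leave this gap open. We also leave open whether the upper bound extends to players with very different numbers of actions, and how hard the problem is for generic payoffs or when deviations must gain a fixed margin.
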